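# Causal Discovery for Zero-Inflated Count Data with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-inflated counts are often affected by hidden common causes and recorded with loss. Choi and Ni (2023) studied the identifiability of zero-inflated generalized hypergeometric directed acyclic graphs (ZiG-DAGs) when neither complication is present, and left the confounded case open. We treat that case for a class of families that includes the Poisson, hyper-Poisson and negative binomial distributions. Every linear ZiG-DAG is shown to be identifiable under confounding of any bounded strength. The confounder may have any distribution if the count families are given, and the families may be unknown if it is discrete. For nonlinear and nonadditive mechanisms, an injectivity condition identifies the graph under a finite-state confounder, even when the counts undergo dropout and binomial thinning at unknown rates. For almost every spline model, any discrete confounder is allowed. Counterexamples show that the restrictions on the confounder in the first two results cannot be removed, and that the original nonlinear theorem needs an additional assumption.

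**Keywords:** Bayesian network; Causal identifiability; Latent confounder; Measurement error; Zero-inflated count data.

## 1. Introduction

Observational data can reveal a causal graph only under assumptions, and one of the hardest to defend is that all common causes have been measured. Single-cell RNA sequencing illustrates the difficulty. Cell type, cell cycle and batch influence many genes at once. In addition, only an unknown fraction of the molecules is captured, so the recorded counts differ from those that regulate other genes.

Many Bayesian networks (BNs) are identifiable when there is no confounding and measurement is exact. Examples include Poisson and generalized hypergeometric BNs (Park and Raskutti, 2015; Park and Park, 2019), conditionally parametric models (Bodik and Chavez-Demoulin, 2023) and nonlinear semiparametric generalized linear models (Song et al., 2026). For data with excess zeros, there are hurdle models (Yu et al., 2020), zero-inflated Poisson BNs (Choi et al., 2020) and the ZiG-DAGs of Choi and Ni (2023). Taskin et al. (2026) accommodate heterogeneous populations whose labels are observed.

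Results beyond this setting usually concern other mechanisms, identify less, or need more data. Qiao et al. (2026) study latent confounding in Poisson branching models, and Yang et al. (2024) combine confounding with measurement error in linear structural equation models. Mazaheri et al. (2023) recover the Markov equivalence class of categorical variables under faithfulness and a known number of latent classes. Saeed et al. (2020) and Dai et al. (2024) recover the equivalence class under measurement error or dropout. Zhang and Li (2026) identify a full latent DAG from noisy, confounded counts, using an intervention on every node.

In this paper, we identify the exact graph of a confounded ZiG-DAG from observational data, without faithfulness. Theorem 5 replaces causal sufficiency in the linear theorem of Choi and Ni (2023, Theorem 6) by bounded confounding, and excludes no coefficient values. Theorem 7 allows a finite-state confounder, nonadditive mechanisms and unknown measurement loss simultaneously. Theorem 10 allows any discrete confounder, and recovers the ancestral relations under a completely arbitrary one. To our knowledge, these are the first results of this kind for ZiG-DAGs.

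Section 2 defines the models. Section 3 states the identifiability theory and gives the counterexamples, and Section 4 discusses what remains open.

## 2. Bayesian Networks for Confounded Zero-Inflated Count Data

### 2.1 Notation and Background

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. For a DAG $\mathcal G=(V,E)$ on $V=\{1,\dots,d\}$, write $pa(j)$ for the parents of $j$ and $nd(j)$ for its non-descendants other than $j$. A sink is a node without children. A set is *ancestral* if it contains the parents of its members. When two models are compared, a star marks the objects of the second. A variable is *discrete* if it has countably many values, each of which we take to have positive probability.

With $(a)_x$ the rising factorial, put

$$c(x)=\frac{(a_1)_x\cdots(a_p)_x}{(b_1)_x\cdots(b_q)_x\,x!},\qquad F(\lambda)=\sum_{x\ge0}c(x)\lambda^x={}_pF_q(\boldsymbol a;\boldsymbol b;\lambda).$$

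The generalized hypergeometric family $F$ has mass functions $c(x)\lambda^x/F(\lambda)$ (Kemp, 1968). **Throughout, all $a_i,b_i$ are positive and $\kappa=q+1-p\in\{0,1\}$.** The rate $\lambda$ ranges over $I=(0,\infty)$ if $\kappa=1$, and over $I=(0,1)$ if $\kappa=0$. This covers the Poisson, hyper-Poisson, geometric, negative binomial and extended generalized Waring families.

### 2.2 Confounded Zero-Inflated Generalized Hypergeometric DAGs

We add a hidden variable $U$ and a measurement step to the ZiG-DAG.

**Definition 1 (Confounded ZiG-DAGs)** *A confounded ZiG-DAG $\mathcal B$ generates observed counts $\boldsymbol Y$ as follows. First $U$ is drawn from an arbitrary probability space. Given $U$, the true counts $\boldsymbol X$ factorize over $\mathcal G$, with*

$$\Pr(X_j=x\mid \boldsymbol X_{pa(j)},U)=\pi_j1\{x=0\}+(1-\pi_j)\frac{c_j(x)\lambda_j^x}{F_j(\lambda_j)},$$

*where $\pi_j\in[0,1)$ and $\lambda_j\in I_j$ are measurable functions of $(\boldsymbol X_{pa(j)},U)$. Given $(\boldsymbol X,U)$, the $Y_j$ are independent. With dropout probability $\rho_j(U)\in[0,1)$ we have $Y_j=0$, and otherwise $Y_j\sim\mathrm{Binomial}(X_j,r_j(U))$. The capture probability satisfies $\inf_u r_j(u)>0$.*

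**Definition 2 (Additive and linear models)** *The model is additive if*

$$\operatorname{logit}\pi_j=\sum_{k\in pa(j)}f_{jk}(X_k)+\delta_j(U),\qquad h_j(\lambda_j)=\sum_{k\in pa(j)}g_{jk}(X_k)+\gamma_j(U)$$

*for continuous, strictly increasing links $h_j$. It is linear if moreover $f_{jk}(x)=\alpha_{jk}x$ and $g_{jk}(x)=\beta_{jk}x$, with $(\alpha_{jk},\beta_{jk})\ne(0,0)$ on every edge. We set both coefficients to zero on non-edges.*

The setting of Choi and Ni (2023) corresponds to constant $U$, $\rho_j=0$ and $r_j=1$. Unless stated otherwise, every ingredient of the model is unknown.

Define the *effective rate*

$$\tau_j=\begin{cases}r_j\lambda_j,&\kappa_j=1,\\ r_j\lambda_j/(1-\lambda_j+r_j\lambda_j),&\kappa_j=0,\end{cases}\tag{1}$$

which equals $\lambda_j$ when $r_j=1$. Let $T_j=\tau_j(\boldsymbol X_{pa(j)},U)$ and $W_j=(1-\pi_j)(1-\rho_j)>0$. For $A\subseteq nd(j)$, define the finite measure

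$$\mu_j(\,\cdot\,;\boldsymbol y_A)=\mathrm E\big[W_j\,1\{T_j\in\cdot\,,\ \boldsymbol Y_A=\boldsymbol y_A\}\big].$$

## 3. Identifiability Theory

The argument of Choi and Ni (2023) cancels factors in ratios of joint probabilities. Once $U$ is integrated out, no such factorization remains. We instead extend the probabilities to complex values of a count.

Call a sequence on $\mathbb N_+$ *regular* if it is the restriction of a function $f$, holomorphic on $\operatorname{Re}z>0$, such that for some $C$ and $N$,

$$|f(z)|\le C\exp(C\operatorname{Re}z+2|\operatorname{Im}z|)\qquad\text{for }\operatorname{Re}z\ge N.\tag{2}$$

Two models are *equivalent* if they give $\boldsymbol Y$ the same distribution.

**Proposition 3** *Let $\mathcal B$ be a confounded ZiG-DAG and $A\subseteq nd(j)$.*

*(i) For every $S\subseteq\mathbb N^A$, the sequence $y\mapsto\Pr(\boldsymbol Y_A\in S,Y_j=y)$ is regular.*

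*Suppose further that $\mathcal B^*$ is equivalent to $\mathcal B$ and $A\subseteq nd^*(j)$.*

*(ii) If both confounders are discrete, then $(T_j,\boldsymbol Y_A)$ has the same possible values in both models.*

*(iii) Suppose $r_j\equiv r_j^*\equiv1$. If both confounders are discrete, then $F_j=F_j^*$. Whenever $F_j=F_j^*$, we have $\mu_j(\cdot;\boldsymbol y_A)=\mu_j^*(\cdot;\boldsymbol y_A)$.*

The last assertion is a version of the classical identifiability of power-series mixtures (Sapatinas, 1995). Part (ii) holds even though the family and the thinning may differ between the models. Proofs are given in the appendices.

### 3.1 Linear Models

**Condition 4 (Bounded confounding)** *For every $j$, the function $\delta_j$ is bounded and $\sup_u\rho_j(u)<1$. For each fixed $\boldsymbol x$, the values of $\lambda_j(\boldsymbol x,\cdot)$ lie in a compact subset of $I_j$.*

The bounds need not be known or small. The condition is automatic if $U$ has finitely many states. If $h_j$ maps onto $\mathbb R$, its last part just says that $\gamma_j$ is bounded.

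**Theorem 5** *Let $\mathcal B$ and $\mathcal B^*$ be equivalent linear models that satisfy Condition 4 and have all capture probabilities equal to one. Suppose either that both confounders are discrete, or that $F_j=F_j^*$ for all $j$. Then $\mathcal G=\mathcal G^*$, and $F_j=F_j^*$ and $\alpha_{jk}=\alpha^*_{jk}$ for all $j,k$. If $h_j=h_j^*$, then also $\beta_{jk}=\beta_{jk}^*$ for all $k$.*

Thus an arbitrarily weak edge is identified under arbitrarily strong bounded confounding and unknown dropout. This includes edges that act only on the probability of an excess zero.

### 3.2 Nonlinear Models

We next allow general mechanisms and unknown capture probabilities.

**Condition 6 (Separating rates)** *The confounder is discrete, and for every $j$, the equality $\tau_j(\boldsymbol x,u)=\tau_j(\boldsymbol x',u')$ implies $\boldsymbol x=\boldsymbol x'$.*

This condition places no restriction on $\pi_j$, and it allows nodes that $U$ does not affect.

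**Theorem 7** *Let $\mathcal B$ and $\mathcal B^*$ be equivalent confounded ZiG-DAGs that satisfy Condition 6. If at least one of the confounders has finitely many states, then $\mathcal G=\mathcal G^*$.*

The idea is that $T_j$ fixes the true counts of the parents of $j$, and so bounds their observed counts. The other non-descendants remain unbounded. Proposition 3 shows that the observed distribution determines which case occurs. The same reasoning calibrates the measurement step.

**Corollary 8** *In Theorem 7, suppose that in both models $r_k$ and $\rho_k$ are constant in $u$ at every non-sink $k$. Then $(r_k,\rho_k)=(r_k^*,\rho_k^*)$ at these nodes, and their true counts have the same joint distribution in both models.*

Sinks must be excluded, since at a Poisson sink $r_j$ and $\rho_j$ can be absorbed into $\lambda_j$ and $\pi_j$.

For larger confounders we use Proposition 3(i): confounding alone never produces an irregular sequence.

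**Condition 9 (Exposed edges)** *For every edge $k\to j$, the sequence $y\mapsto\Pr(Y_k=y,Y_j>0)$ is not regular.*

**Theorem 10** *Let $\mathcal B$ satisfy Condition 9, and let $\mathcal B^*$ be any equivalent confounded ZiG-DAG.*

*(i) If $k\to j$ in $\mathcal G$, then $j$ is a descendant of $k$ in $\mathcal G^*$. Hence the two graphs have the same ancestral relations if $\mathcal B^*$ also satisfies Condition 9.*

*(ii) If $\mathcal B$ satisfies Condition 6 and $U^*$ is discrete, then $E\subseteq E^*$. Equality holds if $\mathcal B^*$ also satisfies Condition 6.*

Conditions 6 and 9 are generic for basis expansions of the kind used to fit ZiG-DAGs.

**Proposition 11** *Consider additive models with finite expansions $f_{jk}=\sum_l\zeta_{jkl}B_{jkl}$ and $g_{jk}=\sum_l\eta_{jkl}C_{jkl}$, with all other ingredients fixed. The following hold for Lebesgue-almost every $(\boldsymbol\zeta,\boldsymbol\eta)$ at which the model is defined.*

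*(i) Suppose $U$ is discrete and $x\mapsto(C_{jkl}(x))_l$ is injective on $\mathbb N$ for each edge. Suppose that at each node either $r_j$ is constant, or $h_j$ is the log link (if $\kappa_j=1$) or the logit link (if $\kappa_j=0$). Then Condition 6 holds.*

*(ii) Suppose that for each edge some $B_{jkl}$ is nonnegative, has finite support in $\mathbb N$, and is not identically zero on $\mathbb N_+$. Then Condition 9 holds, whatever the confounder.*

Part (i) covers linear models. The requirements on the bases in both parts are met by a linear term together with B-splines, one of which is positive at a positive integer.

### 3.3 Limits of Identifiability

**Example 12 (Unrestricted confounders)** Fix $\theta\in(0,1)$ and consider the auto-Poisson law $p(x,y)\propto\theta^{xy}/(x!\,y!)$ of Besag (1974), which also underlies the non-identifiable Poisson case of Bodik and Chavez-Demoulin (2023). Let $U$ have its marginal distribution. Draw $X_1\sim\mathrm{Poisson}(\theta^U)$ and then $X_2\sim\mathrm{Poisson}(\theta^{X_1})$, and set $\boldsymbol Y=\boldsymbol X$. This model has law $p$ and satisfies Condition 6. By symmetry, so does its mirror image. Hence the finiteness assumption in Theorem 7 cannot be dropped.

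There is also a zero-inflated linear version. For $m,n\in\mathbb N$ put

$$A_{mn}=e^{\theta^m}\sum_{l=0}^m2^{-(m-l)-n}\frac{\theta^{nl}}{l!},\qquad o_{mn}=\frac{\min(A_{mn},A_{nm})}{A_{mn}}.$$

Let $\Pr(U=(m,n))\propto A_{mn}(1+o_{mn})^2$, which is summable. Give the two nodes Poisson rates $\theta^m$ and $\theta^{n+X_1}$, and give both the zero-inflation odds $o_{mn}$. The part of the law in which neither node has an excess zero is proportional to

$$\sum_{i,n}2^{-i-n}\,\frac{\theta^{ix+ny+xy}}{x!\,y!}.$$

The two parts with one excess zero are mirror images, because $A_{mn}o_{mn}$ is symmetric. The remaining part sits at $(0,0)$. The law is therefore symmetric, so Condition 4 cannot be dropped from Theorem 5.

**Example 13 (No confounder)** Let $(D_1,D_2)$ be fair binary variables that agree with probability $3/4$. Let $X_j=D_jN_j$, where $N_1,N_2$ are Poisson(1), independent of each other and of $(D_1,D_2)$. Then $X_1$ is zero-inflated Poisson. Given $X_1=x$, so is $X_2$, with rate one and

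$$\pi_2(0)=\frac{3e+1}{4e+4},\qquad \pi_2(x)=\frac14\quad(x\ge1).$$

The law is symmetric, so it is a nonlinear ZiG-DAG for both $1\to2$ and $2\to1$. Choi and Ni (2023) treat an edge as absent only when both $f_{jk}$ and $g_{jk}$ vanish. With that convention, their Theorem 7 needs an additional hypothesis, such as Condition 6. Yu et al. (2020) exclude the analogous indicator-only dependence in hurdle models.

## 4. Discussion

We have shown that ZiG-DAGs remain identifiable under broad forms of hidden confounding and, under explicit generic conditions, under unknown measurement loss as well.

Several questions remain. Our results do not cover families with bounded support or with $p<q$, nor selection on the counts. Theorem 7 compares models within Condition 6, and we do not know whether Theorem 5 extends to unknown capture probabilities at every coefficient value. Example 12 rules out arbitrary confounding of linear models, but leaves open unbounded confounders of a specified parametric form. Finally, the proofs use the whole distribution and give no finite-sample guarantees.

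## Appendix A. Proof of Proposition 3

We use Carlson's theorem (Titchmarsh, 1939, §5.81): a function that is holomorphic and of exponential type on $\operatorname{Re}z\ge0$, is $O(e^{b|z|})$ on the imaginary axis for some $b<\pi$, and vanishes on $\mathbb N$, is identically zero. After a shift, it shows that a function satisfying (2) and vanishing at all large integers is zero. Thus a regular sequence has a unique extension satisfying (2). Moreover, **the regular sequences form a vector space that contains no nonzero finitely supported sequence.**

Fix a family, and write $z=\sigma+is$. Put

$$K=\frac{\prod\Gamma(b_i)}{\prod\Gamma(a_i)},\qquad\psi(z)=K\frac{\prod\Gamma(a_i+z)}{\prod\Gamma(b_i+z)},\qquad c(z)=\frac{\psi(z)}{\Gamma(z+1)},$$

$$\nu=\sum a_i-\sum b_i-1+\kappa,\qquad \chi(z)=z^\nu\,\Gamma(z+1)^{-\kappa}.$$

For $\lambda\in I$, $r\in(0,1]$ and $w=(1-r)\lambda$, define

$$t(z;\lambda,r)=\frac{(r\lambda)^z}{\Gamma(z+1)F(\lambda)}\sum_{n\ge0}\psi(z+n)\frac{w^n}{n!}.\tag{3}$$

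At $z=y\in\mathbb N$, this is the probability that binomial thinning of a draw from the family gives $y$. Let $\tau$ be as in (1).

**Lemma 14** *Fix $r_0>0$. There is an $N\ge1$ such that the following hold for $\lambda\in I$ and $r\in[r_0,1]$, with the bounds in (a) and (b) uniform in $(\lambda,r)$.*

*(a) The function $t$ is holomorphic and locally bounded on $\sigma>0$, and satisfies (2).*

*(b) The ratio $t/\chi$ is bounded on each vertical line with $\sigma\ge N$.*

*(c) On each such line, $t(z)/\chi(z)-\omega\tau^z\to0$ as $s\to\infty$, where $\omega=\omega(\lambda,r)>0$ and $\omega(\lambda,1)=K/F(\lambda)$.*

**Proof** Constants $C$ depend only on the family and $r_0$.

*Case $\kappa=1$.* Stirling's formula gives $\psi(z)\sim Kz^\nu$ as $|z|\to\infty$ in $\sigma\ge0$. Since $\psi$ has no zeros or poles there, $|\psi(z)|\asymp(1+|z|)^\nu$. As $1+|z|\le1+|z+n|\le(1+|z|)(1+n)$, we obtain

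$$|\psi(z+n)|\le C(1+|z|)^\nu(1+n)^{|\nu|}.\tag{4}$$

Poisson moment bounds and Jensen's inequality give, respectively,

$$\sum_n(1+n)^{|\nu|}\frac{w^n}{n!}\le Ce^w(1+\lambda)^{|\nu|},\qquad F(\lambda)\ge C^{-1}e^\lambda(1+\lambda)^{-|\nu|}.$$

Now $\lambda-w=\tau$ and $\lambda\le\tau/r_0$, so $e^{-\tau/2}(1+\lambda)^{2|\nu|}\le C$. Also $\tau^\sigma e^{-\tau/2}\le2^\sigma\Gamma(\sigma+1)$. Hence

$$|t(z)|\le C(1+|z|)^\nu\,2^\sigma\frac{\Gamma(\sigma+1)}{|\Gamma(z+1)|},$$

which proves (b). Part (a) follows because $\pi/2<2$ and

$$\frac{\Gamma(\sigma+1)^2}{|\Gamma(z+1)|^2}=\prod_{n\ge1}\Big(1+\frac{s^2}{(\sigma+n)^2}\Big)\le\frac{\sinh\pi s}{\pi s}\le e^{\pi|s|}.$$

For each $n$, $\psi(z+n)/z^\nu\to K$. Dominated convergence, justified by (4), gives (c) with $\omega=Ke^w/F(\lambda)$.

*Case $\kappa=0$.* Here $w\le1-r_0$, $\tau<1$ and $F\ge1$. The quantity $|\psi(z+n)|/n!$ grows at most polynomially in $n$, locally uniformly in $z$. So (3) is holomorphic and locally bounded, uniformly in $(\lambda,r)$.

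Choose $N\ge2$ with $N+\nu>0$. On $\sigma\ge N-1$, Stirling's formula gives

$$\psi(z)/\Gamma(z+\nu+1)=K+K'/z+O(|z|^{-2}).$$

Apply Laplace inversion along $\sigma=N-1$ to the remainder, and use $1/z=\int_0^\infty e^{-zv}dv$. This yields a function $\phi$ with $|\phi(v)|\le Ce^{(N-1)v}$ and

$$\psi(z)=\Gamma(z+\nu+1)\Big\{K+\int_0^\infty e^{-zv}\phi(v)\,dv\Big\},\qquad\sigma\ge N.$$

Substitute this into (3). Absolute convergence allows us to sum the binomial series under the integral, giving

$$t(z)=\frac{\Gamma(z+\nu+1)}{\Gamma(z+1)F(\lambda)}\Big\{\frac{K\tau^z}{(1-w)^{\nu+1}}+\int_0^\infty\Big(\frac{r\lambda}{e^v-w}\Big)^z\frac{\phi(v)\,dv}{(1-we^{-v})^{\nu+1}}\Big\}.$$

We have $r\lambda/(e^v-w)\le e^{-v}$ and $r_0\le1-we^{-v}\le1$, so the braces are uniformly bounded on $\sigma\ge N$. The ratio of gamma functions is asymptotic to $z^\nu$. This proves (a) and (b). After the change of variable $v\mapsto\log(e^v-w)$, the Riemann–Lebesgue lemma shows that the integral tends to zero as $s\to\infty$. This gives (c) with $\omega=K(1-w)^{-\nu-1}/F(\lambda)$. ■

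We now prove Proposition 3.

**Proof** (i) Given $(\boldsymbol X_{pa(j)},U)$, the variable $Y_j$ is independent of $\boldsymbol Y_A$. The sequence is therefore the restriction to $\mathbb N_+$ of

$$f(z)=\mathrm E\big[1\{\boldsymbol Y_A\in S\}\,W_j\,t(z;\lambda_j,r_j)\big].$$

By Lemma 14(a), $f$ is holomorphic and satisfies (2).

(ii) Take $S=\{\boldsymbol y_A\}$. By uniqueness of the extension, $f=f^*$. Fix $\sigma\ge\max(N,N^*)$. Lemma 14(b), (c) and dominated convergence give, as $s\to\infty$,

$$\frac{f(\sigma+is)}{\chi(\sigma+is)}=\sum_\ell m_\ell\,\ell^{is}+o(1),\qquad m_\ell=\ell^\sigma\,\mathrm E\big[W_j\,\omega(\lambda_j,r_j)1\{T_j=\ell,\boldsymbol Y_A=\boldsymbol y_A\}\big].$$

The $m_\ell$ are nonnegative and summable. They are not all zero, because $\boldsymbol Y$ has full support. Taking mean values, as for almost periodic functions, we get for every $\ell>0$

$$m_\ell=\lim_{R\to\infty}\frac1R\int_0^R\frac{f(\sigma+is)}{\chi(\sigma+is)}\,\ell^{-is}\,ds.\tag{5}$$

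If $(\kappa,\nu)\ne(\kappa^*,\nu^*)$, then $|\chi/\chi^*|$ tends to $0$ or $\infty$ as $s\to\infty$. By symmetry, suppose the limit is $0$. Then $f/\chi^*\to0$, and (5) forces all $m_\ell^*$ to vanish, a contradiction. Hence $\chi=\chi^*$, and

$$m_\ell=m_\ell^*\qquad\text{for all }\ell\text{ and }\boldsymbol y_A.\tag{6}$$

This proves (ii), since $m_\ell>0$ exactly when $\Pr(T_j=\ell,\boldsymbol Y_A=\boldsymbol y_A)>0$.

(iii) With $r_j\equiv1$,

$$f(z)=c_j(z)\int\frac{\ell^z}{F_j(\ell)}\,\mu_j(d\ell;\boldsymbol y_A).\tag{7}$$

In the discrete case, this equals $K^{-1}c_j(z)\sum_\ell m_\ell\ell^{z-\sigma}$. The sum is positive for real $z>0$, so (6) gives $c_j(z)/K=c_j^*(z)/K^*$ for such $z$. Letting $z\to0$ gives $K=K^*$, and hence $F_j=F_j^*$.

Finally, suppose $F_j=F_j^*$, and use the same parameters $\boldsymbol a,\boldsymbol b$ for both. On a vertical line, $f/c_j$ is the Fourier transform, in $\log\ell$, of the finite measure $\ell^\sigma F_j(\ell)^{-1}\mu_j(d\ell;\boldsymbol y_A)$. It therefore determines $\mu_j(\cdot;\boldsymbol y_A)$. ■

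## Appendix B. Proof of Theorem 5

The following lemma lets us evaluate identities at negative values of a count.

**Lemma 15** *Consider functions of the form*

$$\Phi(x)=\mathrm E\Big[\frac{\xi L^x}{1+e^{\alpha x+\Delta}}\Big],$$

*where $\xi>0$ is integrable, $\log L$ and $\Delta$ are bounded, and $\alpha\in\mathbb R$. Two such functions that agree on $\mathbb N_+$ agree on $\mathbb R$. If $\alpha\ge0$, then $\Phi(x)^{1/x}\to e^{-\alpha}\operatorname{ess\,sup}L$ as $x\to+\infty$. If $\alpha\le0$, then $\Phi(x)^{1/x}\to e^{-\alpha}\operatorname{ess\,inf}L$ as $x\to-\infty$.*

**Proof** For complex $x$, the denominator is bounded away from zero on a narrow strip around $\mathbb R$ and on some right half-plane. So $\Phi$ is holomorphic on their connected union and satisfies (2). Carlson's theorem and the identity theorem give the first claim. In each stated limit, $\Phi(x)\asymp e^{-\alpha x}\mathrm E[\xi L^x]$, which gives the other two. ■

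We now prove the theorem. Like Choi and Ni (2023), we remove sinks one at a time. Like Dai et al. (2024), we handle dropout by restricting to positive observations: here $Y_l=x>0$ implies $X_l=x$.

**Proof** By Proposition 3(iii) with $A=\emptyset$, we have $F_j=F_j^*$ for all $j$ under either hypothesis. Write $H_j=h_j^{-1}$, extended by limits to the endpoints of its domain. The extension is still strictly increasing.

*Step 1: every sink of $\mathcal G$ is a sink of $\mathcal G^*$.* Suppose that a sink $j$ of $\mathcal G$ has children in $\mathcal G^*$. Let $k$ be the first of them in a topological order of $\mathcal G^*$, and put $S=nd^*(j)$. Then $S$, $S\cup\{j\}$ and $S\cup\{j,k\}$ are ancestral in $\mathcal G^*$.

Let $\mu=\mu_j(\cdot;\boldsymbol 1_S)$, where $\boldsymbol 1_S$ is the vector of ones. By Proposition 3(iii), $\mu$ has the same null sets as the law of $L=\lambda_j^*(\boldsymbol 1,U^*)$. Its support thus has endpoints

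$$\ell_-=\operatorname{ess\,inf}L>0,\qquad \ell_+=\operatorname{ess\,sup}L<\infty.$$

Since $j$ is a sink of $\mathcal G$, in $\mathcal B$ we can write $\mu=\sum_{v\ge0}\mu^v$, where $\mu^v$ is the measure $\mu_j$ for the event $\{\boldsymbol Y_S=\boldsymbol 1,Y_k=v\}$. For $x,v\ge1$, put

$$Q(x,v)=\frac{\Pr(\boldsymbol Y_S=\boldsymbol 1,Y_j=x,Y_k=v)}{c_j(x)}.$$

Computing this in each model gives

$$Q(x,v)=\int\frac{\ell^x}{F_j(\ell)}\,\mu^v(d\ell)=c_k(v)\,\mathrm E\Big[\frac{\xi L^x}{1+e^{\alpha x+\Delta}}\,\frac{M_x^v}{F_k(M_x)}\Big].\tag{8}$$

Here $\alpha=\alpha_{kj}^*$, $\beta=\beta_{kj}^*$ and $M_x=H_k^*(\beta x+Z)$. The variables $\xi>0$, $\Delta$ and $Z$ are bounded functions of $U^*$ that do not depend on $x$ or $v$.

The first expression in (8) shows that $Q(2,v)/Q(1,v)\in[\ell_-,\ell_+]$ for all $v$. The second shows that

$$\{Q(x,v)/c_k(v)\}^{1/v}\to H_k^*(\beta x+\operatorname{ess\,sup}Z)\qquad(v\to\infty).$$

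The limits for $x=1$ and $x=2$ must therefore coincide. Hence $\beta=0$, and so $\alpha\ne0$.

Now $M_x$ does not depend on $x$. For fixed $v$, both expressions in (8) are of the form in Lemma 15, the first with zero slope in the denominator. They thus agree for all real $x$. Comparing their limits as $\alpha x\to+\infty$ shows that, for every $v\ge1$,

$$\max\operatorname{supp}\mu^v=e^{-\alpha}\ell_+\ \text{ if }\alpha>0,\qquad\min\operatorname{supp}\mu^v=e^{-\alpha}\ell_-\ \text{ if }\alpha<0.\tag{9}$$

Suppose $\alpha>0$. In $\mathcal B$, every configuration of $\boldsymbol X$ has positive probability given $U$. Consequently,

$$\max\operatorname{supp}\mu^v=H_j(\beta_{jk}v+b)\quad(v\ge1),\qquad\ell_+=\sup_{v\ge0}H_j(\beta_{jk}v+b).$$

Here $b\in(-\infty,\infty]$ is $\operatorname{ess\,sup}\gamma_j(U)$ plus the supremum of $\sum_{l\ne k}\beta_{jl}x_l$ subject to $\boldsymbol x_S=\boldsymbol 1$. By (9), the endpoints for $v=1$ and $v=2$ are equal, so $\beta_{jk}=0$ or $b=\infty$. In either case they equal $\ell_+$, contradicting (9). If $\alpha<0$, the same argument applies with infima and left endpoints.

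Deleting a common sink leaves two equivalent models that satisfy the hypotheses. By induction, the graphs share a topological order, which we label $1,\dots,d$.

*Step 2: the rate coefficients.* For $\boldsymbol x\in\mathbb N_+^{j-1}$, compare the right endpoints of the supports of $\mu_j(\cdot;\boldsymbol x)=\mu_j^*(\cdot;\boldsymbol x)$:

$$H_j(\boldsymbol\beta_j\cdot\boldsymbol x+\operatorname{ess\,sup}\gamma_j)=H_j^*(\boldsymbol\beta_j^*\cdot\boldsymbol x+\operatorname{ess\,sup}\gamma_j^*).$$

Thus $\beta_{jk}=0$ if and only if $\beta_{jk}^*=0$. If the links agree, then $\boldsymbol\beta_j=\boldsymbol\beta_j^*$.

*Step 3: the zero-inflation coefficients.* If $\boldsymbol\alpha_j=\boldsymbol\alpha_j^*=\boldsymbol 0$, there is nothing to prove. Otherwise, let $m<j$ be the largest index with $(\alpha_{jm},\alpha^*_{jm})\ne(0,0)$, and put $A=\{1,\dots,m\}$. For $\boldsymbol x\in\mathbb N_+^m$,

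$$\frac{\Pr(\boldsymbol Y_A=\boldsymbol x)}{c_m(x_m)}=\mathrm E[\xi L^{x_m}],\qquad\frac{\mu_j(I_j;\boldsymbol x)}{c_m(x_m)}=\mathrm E\Big[\frac{\xi L^{x_m}(1-\rho_j(U))}{1+e^{\boldsymbol\alpha_j\cdot\boldsymbol x+\delta_j(U)}}\Big],$$

where now $L=\lambda_m$ and $\xi>0$ depend only on $U$ and $x_1,\dots,x_{m-1}$. Both left sides are the same in the two models. By Lemma 15, so are the right sides, for every real $x_m$.

By Condition 4, the second expectation divided by the first lies between two positive constant multiples of $\exp\{-(\boldsymbol\alpha_j\cdot\boldsymbol x)^+\}$. Therefore

$$(\boldsymbol\alpha_j\cdot\boldsymbol x)^+-(\boldsymbol\alpha_j^*\cdot\boldsymbol x)^+\quad\text{is bounded on }\mathbb N_+^{m-1}\times\mathbb R.$$

Letting $x_m\to\pm\infty$ gives $\alpha_{jm}=\alpha_{jm}^*\ne0$. Letting $\alpha_{jm}x_m\to+\infty$ then shows that $\sum_{l<m}(\alpha_{jl}-\alpha_{jl}^*)x_l$ is bounded on $\mathbb N_+^{m-1}$. Hence $\boldsymbol\alpha_j=\boldsymbol\alpha_j^*$. Together with Step 2, this gives $E=E^*$. ■

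## Appendix C. Proofs of Theorem 7 and Corollary 8

Given $U$, the vector $\boldsymbol X$ has full support. Moreover, $\boldsymbol Y\le\boldsymbol X$ coordinatewise, and $\boldsymbol Y=\boldsymbol X$ has positive probability given $(\boldsymbol X,U)$. For a discrete confounder and a possible value $\ell$ of $T_j$, two facts follow.

- **(F1)** If $k\in nd(j)\setminus pa(j)$, then $Y_k$ is unbounded given $T_j=\ell$.
- **(F2)** Under Condition 6, $\ell$ determines a parent configuration $\boldsymbol x(\ell)$. For $k\in pa(j)$, the largest possible value of $Y_k$ given $T_j=\ell$ is $x_k(\ell)$.

**Proof of Theorem 7** Assume that $U^*$ has finitely many states, and label the nodes in a topological order of $\mathcal G^*$. Suppose inductively that $pa(i)=pa^*(i)$ for all $i<j$. Then $A=\{1,\dots,j-1\}$ is ancestral in both graphs, so $A\subseteq nd(j)\cap nd^*(j)$. Proposition 3(ii), (F1) and (F2) give

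$$pa(j)\cap A=pa^*(j)=:P.$$

Consider the possible values $\ell$ of $T_j$ given which $\boldsymbol Y_P=\boldsymbol 0$ almost surely; if $P=\emptyset$, these are all its possible values. By Proposition 3(ii), this set is the same in both models. In $\mathcal B^*$ it consists of the finitely many values $\tau_j^*(\boldsymbol 0,u)$. In $\mathcal B$ it contains $\tau_j(\boldsymbol x,u)$ for every $\boldsymbol x\in\mathbb N^{pa(j)}$ with $\boldsymbol x_P=\boldsymbol 0$, and distinct $\boldsymbol x$ give distinct values. Finiteness forces $pa(j)=P$, completing the induction. ■

**Proof of Corollary 8** Let $j$ be a child of $k$, and let $x\in\{1,2\}$. Choose $\ell$ with $x_k(\ell)=x$. By Proposition 3(ii) and (F2), also $x_k^*(\ell)=x$.

Apply (6) with $A=\{k\}$. Since $r_k$ and $\rho_k$ are constant, $m_\ell$ is proportional, as a function of $y_k$, to $\Pr(Y_k=y_k\mid X_k=x)$. Normalizing and evaluating at $y_k=x$ gives

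$$(1-\rho_k)r_k^x=(1-\rho_k^*)(r_k^*)^x,\qquad x=1,2.$$

Hence $(r_k,\rho_k)=(r_k^*,\rho_k^*)$. With products over the non-sinks and $s_k\in(0,1)$,

$$\mathrm E\prod_k\frac{s_k^{Y_k}-\rho_k}{1-\rho_k}=\mathrm E\prod_k(1-r_k+r_ks_k)^{X_k}.$$

This determines the generating function of their true counts on an open set, and hence their distribution. ■

## Appendix D. Proof of Theorem 10

**Proof** (i) Let $k\to j$ in $\mathcal G$. If $j\in nd^*(k)$, then Proposition 3(i), applied to node $k$ of $\mathcal B^*$, makes $y\mapsto\Pr(Y_k=y,Y_j>0)$ regular. This contradicts Condition 9. The second assertion follows by transitivity and symmetry.

(ii) Let $k\to j$ in $\mathcal G$. By (i), $k\in nd(j)\cap nd^*(j)$. By (F2), $Y_k$ is bounded given $T_j$ in $\mathcal B$, and by Proposition 3(ii) the same holds in $\mathcal B^*$. Then (F1) gives $k\in pa^*(j)$. Hence $E\subseteq E^*$.

Now let $k\to j$ in $\mathcal G^*$. Since $E\subseteq E^*$ and $\mathcal G^*$ is acyclic, $k\in nd(j)\cap nd^*(j)$. If $\mathcal B^*$ satisfies Condition 6, the preceding use of (F1) and (F2) applies with the models exchanged, and gives $k\in pa(j)$. ■

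## Appendix E. Proof of Proposition 11

**Proof** (i) For fixed $r$, the map $\lambda\mapsto\tau$ is injective. Also, $\log\tau=\log\lambda+\log r$ if $\kappa=1$, and $\operatorname{logit}\tau=\operatorname{logit}\lambda+\log r$ if $\kappa=0$. In each permitted case, $\tau_j(\boldsymbol x,u)=\tau_j(\boldsymbol x',u')$ thus reads

$$\sum_{k,l}\eta_{jkl}\{C_{jkl}(x_k)-C_{jkl}(x_k')\}=b(u,u'),$$

where $b(u,u')$ does not depend on $\boldsymbol\eta$. For $\boldsymbol x\ne\boldsymbol x'$, this defines a proper affine hyperplane. There are only countably many such hyperplanes.

(ii) Fix an edge $k\to j$. Let $B$ be the specified basis function and $\zeta$ its coefficient, and fix all other coefficients. The joint law of $(U,\boldsymbol X_{pa(j)},Y_k)$ does not depend on $\zeta$, and

$$\Pr(Y_k=y,Y_j>0)=\mathrm E\big[1\{Y_k=y\}(1-\pi_j)(1-\rho_j)\{1-t(0;\lambda_j,r_j)\}\big].$$

Increasing $\zeta$ strictly decreases the integrand on $\{Y_k=y,\ B(X_k)>0\}$ and leaves it unchanged elsewhere. This event is impossible for large $y$. It has positive probability for any $y\ge1$ with $B(y)>0$. So the sequences for two values of $\zeta$ differ by a nonzero finitely supported sequence, and at most one value of $\zeta$ gives a regular sequence.

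It remains to check measurability. In the Polish space of holomorphic functions on $\operatorname{Re}z>0$, those satisfying (2) for some $C,N$ form a countable union of closed sets. The regular sequences are a continuous image of this union, hence an analytic set. Their preimage under the Borel map from coefficients to sequences is analytic, and so Lebesgue measurable (Kechris, 1995, Theorem 21.10). By Fubini's theorem it is null. Taking the union over the edges completes the proof. ■
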